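\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{Does a tracked particle reveal its collisions?\\
Absolute continuity and diffusion parameter estimation\\
for the Keller--Segel particle system without cut-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ planar Brownian particles with Newtonian attraction and diffusion parameter $\nu$, of which only a few are tracked. Without a cut-off the particles collide, so the joint law of two trajectories is never absolutely continuous with respect to Wiener measure. For $N\geq8$ we prove that the law of one trajectory is equivalent to Wiener measure if and only if $8\pi\nu\geq N/(N-2)$, which is the range where all collisions are binary. We also determine the behavior of the quadratic variation estimator $\widehat\nu$ for every $\nu$. It obeys the Brownian central limit theorem when $8\pi\nu>N/(N-\frac32)$, and it is inconsistent when $8\pi\nu\leq N/(N-1)$. In between, its error contains a negative multiple of a collision local time.
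\end{abstract}
{\small {\bf Keywords:} Partial observation, Keller--Segel particle system, absolute continuity, Hardy inequality, slow points, realized variance, local time.}

\section{Introduction}
In experiments on collective motion one can often follow only a few individuals. The model must then be inferred from their trajectories while the rest of the population stays hidden. Huang, Liu and Lu \cite{HLL} studied this problem for Brownian particles with Newtonian interaction. They estimated the diffusion parameter from the squared increments of $K$ tracked particles out of $N$, and obtained an error bound of order $\Delta t^{1/2}$ for large $N$. Their force is cut off at a distance $N^{-\delta}$. They set the true Newtonian force aside because attracting particles in the plane collide. Our purpose is to find out what these collisions do to the data.

Let $F(x)=-x/(2\pi|x|^2)$ on $\RR^2$ and $F^\eps=F*\psi_\eps$. Here $\psi_\eps=\eps^{-2}\psi(\cdot/\eps)$, and $\psi$ is a smooth radial probability density supported in the unit disc. The planar attractive system of \cite{HLL} is
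\begin{equation}\label{model}
dX_i^\eps=\frac1{N-1}\sum_{j\neq i}F^\eps(X_i^\eps-X_j^\eps)\,dt+\sqrt{2\nu}\,dB_i,\qquad i=1,\dots,N,
\end{equation}
with i.i.d.\ initial positions having a bounded density $\rho_0$. We keep $N$ fixed and let $X=(X_1,\dots,X_N)$ be any limit point in law of $X^\eps$ as $\eps\to0$. Limit points exist for every $\nu>0$ by Lemma \ref{lem:incr}. Fix $T>0$, and let $\WW_K$ be the law on $C([0,T];\RR^{2K})$ of the free particles $(X_i(0)+\sqrt{2\nu}B_i)_{i\leq K}$.

Particles $1$ and $2$ meet during $[0,T]$ with positive probability. Otherwise, by exchangeability, $X$ would solve \eqref{model} with the force $F$ and without collisions, and Fournier and Jourdain \cite[Proposition 4]{FJ} showed that no such solution exists. Independent planar Brownian motions never meet, so the law of $(X_1,X_2)$ is not absolutely continuous with respect to $\WW_2$. However, the partner in a collision is usually one of the hidden particles. We therefore ask: \emph{can a collision with hidden particles be recognized from the tracked trajectory alone, and does it affect the estimation of $\nu$?}

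The answer is expressed through the numbers
\begin{equation}\label{dim}
\alpha:=\frac1{4\pi\nu(N-1)},\qquad D_k:=(k-1)(2-k\alpha),\qquad D:=D_N=2(N-1)-\frac N{4\pi\nu}.
\end{equation}
As explained in \cite{FJ,FT}, the size of an isolated group of $k$ particles behaves like a Bessel process of dimension $D_k$. It is shown in \cite{FJ} that, for $N\geq 3$, triple collisions are absent exactly when $D\geq2$. Cattiaux and P\'ed\`eches \cite{CP} constructed the system by Dirichlet forms, and Fournier and Tardy \cite{FT} extended the construction and classified the collisions near blow-up. Tardy \cite{Ta} recently proved uniqueness in law and the Feller property. These works concern the full configuration. For logarithmic attraction in dimension $d\geq3$, Kinzebulatov \cite{Ki} proved that the one-particle marginal of the heat kernel has Gaussian bounds, whereas the two-particle marginal is unbounded. This is a fixed-time relative of the phenomenon we find on path space.

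On the statistical side, asymptotic normality for discretely observed particle systems with regular coefficients is established in \cite{AHPP}. Drift estimation under singular repulsion on the line is treated in \cite{AMS}. Our problem differs from the earlier ones in three respects. 1) The singularity is attractive and is actually visited. 2) The full system has no likelihood with respect to Wiener measure. Unlike in the partial Girsanov method of \cite{JTT}, a density can appear only after the hidden particles are integrated out. 3) We allow every $\nu>0$, including values for which the particles collapse. To our knowledge, neither the absolute continuity of one trajectory nor the realized variance has been studied for this colliding system.

Our main result is the following.
\begin{thm}\label{thm:main}
\textup{(i)} Let $N\geq3$, $D\geq2$ and $1\leq K<N$. The law of $(X_1,\dots,X_K)$ on $[0,T]$, restricted to the paths along which no two of these $K$ particles meet, is equivalent to $\WW_K$. In particular, the law of $X_1$ is equivalent to $\WW_1$.

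\textup{(ii)} Let $N\geq8$ and $D<2$. Then the law of $X_1$ is not absolutely continuous with respect to $\WW_1$. If $0<D<2$, there is a Borel set $\cS$ with $\WW_1(\cS)=0$ such that, almost surely on the event that all $N$ particles meet before time $T$, every $X_i$ belongs to $\cS$.
\end{thm}

Thus for $D\geq2$ a tracked particle has every almost sure property of planar Brownian motion, although it collides with the hidden ones. Some lower bound on $N$ is needed in (ii), because for $N=2$ Proposition \ref{prop:lik} gives equivalence as soon as $D\geq4/3$. We do not know whether (ii) holds for $3\leq N\leq7$.

Now let $\Delta t=T/M$ and $t_n=n\Delta t$. The estimator of \cite{HLL} is
\begin{equation}\label{est}
\widehat\nu:=\frac1{4KT}\sum_{i=1}^K\sum_{n=0}^{M-1}|X_i(t_{n+1})-X_i(t_n)|^2.
\end{equation}
Let $n_i(t)$ be the number of particles located at $X_i(t)$, let $\bar X$ be the center of mass, and put $R=(\frac1{2\nu}\sum_i|X_i-\bar X|^2)^{1/2}$. For $D>0$, $R$ is a Bessel process of dimension $D$. For $0<D<2$ its local time
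\[
\ell_T:=\lim_{r\to0}r^{-D}\int_0^T\one_{\{R(t)\leq r\}}\,dt
\]
is positive exactly when all the particles meet before $T$, an event of positive probability.

\begin{thm}\label{thm:est}
Let $N\geq4$ and $1\leq K\leq N$ be fixed, and let $M\to\infty$.

\textup{(i)} If $D>1$, then $\sqrt{KM}\,(\widehat\nu/\nu-1)$ converges in law to $\mathcal N(0,1)$.

\textup{(ii)} If $0<D\leq1$, there is $c>0$, depending only on $N$ and $\nu$, such that
\begin{equation}\label{expansion}
\frac{\widehat\nu}\nu-1=\frac{\xi_M}{\sqrt{KM}}-\frac cT\,\Delta t^{D/2}\big(\ell_T+o_\PP(1)\big),
\end{equation}
where $\xi_M$ converges in law to $\mathcal N(0,1)$.

\textup{(iii)} For every $D$, the estimator converges in probability to $\frac\nu{KT}\sum_{i\leq K}\int_0^Tn_i(t)^{-1}dt$. If $D\leq0$, this limit is smaller than $\nu$ with positive probability.
\end{thm}

Let us make two remarks. First, the thresholds $D=2,1,0$ correspond to
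\[
8\pi\nu=\frac N{N-2},\qquad 8\pi\nu=\frac N{N-3/2},\qquad 8\pi\nu=\frac N{N-1}.
\]
They are distinct for each $N$, and all three tend to the critical value $8\pi\nu=1$ of the Keller--Segel equation. Second, for $0<D<1$ the second term of \eqref{expansion} dominates on $\{\ell_T>0\}$, and it does not decrease when more particles are tracked. In that range a single trajectory determines $\ell_T$.

To prove Theorem \ref{thm:main}(i) we bound the second moment of the likelihood of the tracked particles, uniformly in $\eps$. Such second moments are a familiar tool for hidden paths \cite{ACHZ} and for pinning models \cite{Al}. Here the computation produces two copies of the hidden particles, coupled by a potential whose worst part is
\begin{equation}\label{potential}
\alpha^2\,\frac{u\cdot v}{|u|^2|v|^2},
\end{equation}
where $u,v$ are the positions of one hidden particle from each copy relative to a tracked one. This potential scales like the Laplacian, so constants matter. It has mean zero in the angle between $u$ and $v$, and this cancellation gives a Hardy inequality strong enough for the whole range $D\geq2$. For (ii) we show that, around a total collision, a particle moves more slowly than Brownian motion does around any time. This is an averaged variant of the theory of Brownian slow points \cite{Da}. In Theorem \ref{thm:est}, the conditional bias of the increments is a discrete approximation of local time, of the kind studied for one-dimensional diffusions by Jacod \cite{Ja}.

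The article is arranged as follows. Section \ref{sec:limit} collects the properties of the limit $\eps\to0$ that we need. Theorem \ref{thm:main} is proved in Section \ref{sec:path} and Theorem \ref{thm:est} in Section \ref{sec:est}. In Section \ref{sec:ext} we extend Theorem \ref{thm:main} to the full Lebesgue decomposition for $N\geq9$ and $D>0$: the singular part is exactly the event that the tracked particle takes part in a collision of three or more.

\section{Removal of the cut-off}\label{sec:limit}
This section is preparatory, and much of it parallels \cite{CP,FJ,FT}. We give proofs because we need the statements for limit points of \eqref{model}.

\subsection{Preliminaries}
\textbf{Notations:} From now on we divide all positions by $\sqrt{2\nu}$, keep the names $X,\rho_0,\eps$, and assume $\eps<1$. Constants $C$ may depend on $N,\nu,T,\rho_0$ and on localization parameters, but not on $\eps$ or $\Delta t$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a configuration $x$ and a set of indices $I$, we write $\bar x_I$ for the mean of $(x_i)_{i\in I}$, and
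\[
U_I(x)=\sum_{i\in I}|x_i-\bar x_I|^2,\qquad d(x)=\min_{i\neq j}|x_i-x_j|.
\]

By Newton's theorem, \eqref{model} becomes
\begin{equation}\label{sde}
dX^\eps=b^\eps(X^\eps)\,dt+dB,\qquad b^\eps_i(x)=\sum_{j\neq i}\kappa(x_j-x_i),\qquad \kappa(u)=a(|u|)\frac u{|u|^2},
\end{equation}
where $\kappa$ is smooth and bounded, $0\leq a\leq\alpha$, and $a(r)=\alpha$ for $r\geq\eps$. The drift equals $\frac12\nabla\log w_\eps$, with
\[
w_\eps(x)=\prod_{i<j}e(x_i-x_j),\qquad e(u)=\exp\Big(2\int_{|u|}^1a(r)\frac{dr}r\Big).
\]
We have $\min(1,|u|^{-2\alpha})\leq e(u)\leq|u|^{-2\alpha}$. Hence $w_\eps$ is locally bounded below uniformly in $\eps$, and
\[
w_\eps\leq w:=\prod_{i<j}|x_i-x_j|^{-2\alpha},\qquad\text{with equality where }d(x)\geq\eps.
\]
We put $b=\frac12\nabla\log w$ on $\{d>0\}$.

\begin{lem}\label{lem:incr}
For all $p\geq1$, $t>0$ and $x\in\RR^{2N}$, one has $\EE_x\sup_{s\leq t}|X^\eps(s)-x|^p\leq C_pt^{p/2}$.
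\end{lem}
\begin{proof}
For $r>0$ let $\phi(y)=\prod_j\big(1-\chi(|y-x_j|/r)\big)$, so that $|\nabla^2\phi|\leq Cr^{-2}$. Since $\kappa$ is odd and $|u||\kappa(u)|\leq\alpha$, the drift of $\sum_i\phi(X^\eps_i)$ is
\[
\frac12\sum_i\Delta\phi(X_i^\eps)+\sum_{i<j}\kappa(X_j^\eps-X_i^\eps)\cdot\big(\nabla\phi(X_i^\eps)-\nabla\phi(X_j^\eps)\big)\leq Cr^{-2}.
\]
The sum starts at $0$ and is at least $1$ when a particle leaves the union of the discs $\{|y-x_j|<r\}$. So this happens before time $t$ with probability at most $Ct/r^2$. Otherwise each particle stays in one component of the union, whose diameter is at most $2Nr$. Hence $\PP_x(\sup_{s\leq t}|X^\eps(s)-x|\geq C_0\sqrt t)\leq\frac12$ for some $C_0$ independent of $x,t,\eps$. By the strong Markov property, the probability of reaching $kC_0\sqrt t$ is at most $2^{-k}$.
\end{proof}

By Kolmogorov's criterion $(X^\eps,B)$ is tight. We fix a sequence $\eps\to0$ along which it converges in law to $(X,B)$. The process $X$ is exchangeable, and its increments satisfy the same moment bounds. By It\^o's formula, $U_I(X^\eps)$ has a martingale part with bracket $4\int U_I\,dt$, and its drift is
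\begin{equation}\label{virial}
2(|I|-1)-\sum_{i,j\in I,\ i\neq j}a(|X_i^\eps-X_j^\eps|)+2\sum_{i\in I,\ j\notin I}(X_i^\eps-\bar X_I^\eps)\cdot\kappa(X_j^\eps-X_i^\eps).
\end{equation}

\begin{lem}\label{lem:basic}
\textup{(i)} $\WW_N$ is absolutely continuous with respect to the law of $X$ on $[0,T]$.

\textup{(ii)} Suppose that almost surely $d(X(t))>0$ for almost every $t\leq T$. Then $R(t)^2-R(0)^2-Dt$ is a local martingale on $[0,T]$, with bracket $4\int_0^tR^2\,ds$.
\end{lem}
\begin{proof}
On the open set of paths with $\min_{t\leq T}d(x(t))>\eta$, the Girsanov density of $X^\eps$ is positive and does not depend on $\eps<\eta$. It is therefore also the density of $X$ on this set. As $\eta\to0$ these sets increase to a set of full $\WW_N$-measure, which gives (i). For (ii), take $I=\{1,\dots,N\}$ in \eqref{virial}. In a Skorokhod representation the drift converges boundedly to $D$ for almost every $t$, and a limit in law of continuous local martingales and their brackets is again such a pair.
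\end{proof}

\subsection{The limit process for $D>0$}
Let $H=\{z\in\RR^{2N}:\sum_iz_i=0\}$, and let $Z^\eps,Z$ be the projections of $X^\eps,X$ on $H$. Thus $R=|Z|$. The process $Z^\eps$ is an autonomous diffusion, symmetric with respect to $w_\eps\,dz$. Let $\mu=w\,dz$ on $H$. This measure is homogeneous: $\mu(\lambda A)=\lambda^D\mu(A)$.

\begin{lem}\label{lem:int}
Let $D>0$.

\textup{(i)} The average of $w$ over any ball of $H$ is at most $C$ times its infimum on that ball.

\textup{(ii)} If $N\geq4$ and $D>1$, then $d^{-p}\in L^1_{\rm loc}(\mu)$ for some $p\in(1,2)$.

\textup{(iii)} If $N\geq4$ and $D\leq1$, then $\min(1,d^{-2})\in L^1(\mu)$.
\end{lem}
\begin{proof}
We use the usual power counting. Let $c_{ij}\geq0$ satisfy
\begin{equation}\label{count}
\sum_{i,j\in I,\ i<j}c_{ij}<2(|I|-1)\qquad\text{whenever }|I|\geq2,
\end{equation}
and let $\Pi(z)=\prod_{i<j}(|z_i-z_j|\wedge1)^{-c_{ij}}$. Build a minimal spanning tree of $z_1,\dots,z_N$ by adding edges of lengths $l_1\leq\dots\leq l_{N-1}$. Let $\gamma_k$ be the sum of $c_{ij}$ over the pairs first connected by the $k$th edge. These pairs are at distance at least $l_k$. Summing \eqref{count} over the components formed by the first $n$ edges gives $\gamma_1+\dots+\gamma_n\leq qn$ for a fixed $q<2$. By Abel summation,
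\[
\Pi(z)\leq\prod_k(l_k\wedge1)^{-\gamma_k}\leq\prod_k(l_k\wedge1)^{-q}.
\]
The edge vectors of a spanning tree are linear coordinates on $H$, and there are finitely many trees. So the integrals of $\Pi$ over unit balls are uniformly bounded. If \eqref{count} holds only for $|I|<N$, then $\Pi$ is still locally integrable on $H\setminus\{0\}$, because $l_{N-1}\geq|z|/C$.

For (i), homogeneity reduces us to a unit ball, with center $x$ say. The factors of $w$ with $|x_i-x_j|\geq3$ are comparable to constants on the ball. The product of the others lies between $1/C$ and $\Pi$, with $c_{ij}=2\alpha$. Condition \eqref{count} then reads $D_k>0$ for $2\leq k\leq N$, which follows from $D>0$.

If we add $p$ to one of the exponents, the condition becomes $p<D_k$. The map $k\mapsto D_k$ is concave, and $D_2=2-2\alpha>1$ because $\alpha<2/N\leq1/2$. This proves (ii). In case (iii),
\[
D_{N-1}-D=2(N-1)\alpha-2=\frac{2(N-2-D)}N>0,
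\]
so we can choose $D<p<\min(D_2,D_{N-1})$. The integral of $d^{-p}$ over $\{2^j\leq|z|\leq2^{j+1}\}$ is then $C2^{j(D-p)}$, which is summable over $j\geq0$.
\end{proof}

Consider the closed form
\[
\cE(f,f)=\frac12\int_H|\nabla f|^2d\mu,\qquad\text{with domain }\{f\in H^1_{\rm loc}:f,\nabla f\in L^2(\mu)\}.
\]
By Lemma \ref{lem:int}(i) and Muckenhoupt's theorem \cite{Mu}, the maximal operator is bounded on $L^2(\mu)$. Truncation and mollification then show that $C_c^\infty(H)$ is dense in the domain. So $\cE$ is a regular, strongly local Dirichlet form. It is associated with a $\mu$-symmetric diffusion, unique up to an exceptional set of starting points \cite[Section 4.2 and Chapter 7]{FOT}. We denote its laws by $\PP_z$ and its semigroup by $P_t$. By homogeneity, $P_t$ has Brownian scaling.

\begin{proposition}\label{prop:limit}
Let $D>0$. For every absolutely continuous initial law, $Z^\eps$ converges in law to the diffusion associated with $\cE$. Moreover, $R$ is a Bessel process of dimension $D$, and $\sqrt N(\bar X-\bar X(0))$ is a standard planar Brownian motion independent of $Z$.
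\end{proposition}
\begin{proof}
Let $L_\eps$ and $L$ be the generators. Take $g\in C_c(H)$ and $u_\eps=(1-L_\eps)^{-1}g$. Then
\begin{equation}\label{energy}
\int\big(u_\eps^2+\tfrac12|\nabla u_\eps|^2\big)w_\eps=\int gu_\eps w_\eps\leq\int g^2w.
\end{equation}
We have $w_\eps^{1/2}\to w^{1/2}$ in $L^2_{\rm loc}$, and $w_\eps^{-1/2}\to w^{-1/2}$ almost everywhere and locally boundedly. So every weak limit point of $w_\eps^{1/2}(u_\eps,\nabla u_\eps)$ in $L^2(dz)$ has the form $w^{1/2}(u,\nabla u)$, where $u$ is in the domain of $\cE$ and $\int u\phi\,d\mu+\cE(u,\phi)=\int g\phi\,d\mu$ for $\phi\in C_c^\infty$. By density, $u=(1-L)^{-1}g$. The identity in \eqref{energy} gives convergence of the norms, so the convergence is strong.

The self-adjoint operators $w_\eps^{1/2}L_\eps w_\eps^{-1/2}$ on $L^2(dz)$ thus converge in the strong resolvent sense, and their semigroups converge strongly. It follows that $\int f_0P^\eps_{s_1}(f_1P^\eps_{s_2}(\cdots f_n))\,dz$ converges for bounded, compactly supported $f_0,\dots,f_n$. With tightness, this identifies the limit. In particular $Z(t)$ has a density for each $t$, so Lemma \ref{lem:basic}(ii) applies. The last assertion holds for each $\eps$, since $\sum_ib_i^\eps=0$.
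\end{proof}

\begin{lem}\label{lem:nok}
Let $D>0$ and $D_k\geq2$. Almost surely, no point is ever occupied by exactly $k$ particles.
\end{lem}
\begin{proof}
Fix $I$ with $|I|=k$ and rationals $s<t$ and $\eta\in(0,1)$. Let $E$ be the set of paths such that $U_I>\eta$ at time $s$ and, throughout $[s,t]$, $U_I<1/\eta$ and the particles of $I$ are more than $\eta$ away from the others. For $\eps<\eta$ and $|u|,|v|\geq\eta$ we have $|\kappa(u)-\kappa(v)|=\alpha|u-v|/(|u||v|)$. Since $\sum_{i\in I}(x_i-\bar x_I)=0$, the drift \eqref{virial} is at least $2-CU_I$ as long as the conditions defining $E$ hold. The nonnegative process $\log(1/(\eta U_I))$ then has drift at most $C$. By optional stopping, for $\delta<\eta$,
\[
\PP\Big(X^\eps\in E,\ \min_{[s,t]}U_I(X^\eps)<\delta\Big)\leq\frac C{\log(1/\delta)}.
\]
This set of paths is open, so the bound holds for $X$, and we let $\delta\to0$. Almost surely $X$ has no collision at rational times. Hence every collision of exactly $k$ particles is covered by one of these countably many null events.
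\end{proof}

Note that $D_k\geq2$ is equivalent to
\begin{equation}\label{alphak}
\alpha\leq\frac{2(k-2)}{k(k-1)}.
\end{equation}
The right-hand side equals $1/3$ for $k=3,4$ and decreases afterwards. So if $N\geq3$ and $D\geq2$, then $\alpha\leq1/3$ and all collisions are binary.

\section{The law of a tracked trajectory and the proof of Theorem \ref{thm:main}}\label{sec:path}

\subsection{Estimate on the likelihood}
We begin with the inequality that controls the potential \eqref{potential}.

\begin{lem}\label{lem:hardy}
Let $\alpha<1/2$. For $f\in C_c^\infty(\RR^2\times\RR^2)$ and $g\in C_c^\infty(\RR^2)$,
\begin{align}
\Big|\int\kappa(u)\cdot\kappa(v)\,f^2\,e(u)e(v)\,du\,dv\Big|&\leq\frac{\alpha^2}{1-2\alpha}\int|\nabla f|^2e(u)e(v)\,du\,dv,\label{hardy1}\\
\int\frac{g^2}{|u|}\,e(u)\,du&\leq\frac2{1-2\alpha}\int|g||\nabla g|\,e(u)\,du.\label{hardy2}
\end{align}
\end{lem}
\begin{proof}
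Write $\xi=(u,v)$, and let $(r,\theta)$ and $(s,\theta')$ be the polar coordinates of $u$ and $v$. Norms are those of $L^2(e(u)e(v)\,du\,dv)$. Put
\[
\partial_{\rm rad}f=\frac\xi{|\xi|}\cdot\nabla f,\qquad|\nabla_{\rm ang}f|^2=\frac{|\partial_\theta f|^2}{r^2}+\frac{|\partial_{\theta'}f|^2}{s^2}.
\]
Then $|\partial_{\rm rad}f|^2+|\nabla_{\rm ang}f|^2\leq|\nabla f|^2$. In $\RR^4$,
\[
\operatorname{div}\Big(e(u)e(v)\frac\xi{|\xi|^2}\Big)=\frac{2-2a(r)-2a(s)}{|\xi|^2}\,e(u)e(v)\geq\frac{2(1-2\alpha)}{|\xi|^2}\,e(u)e(v).
\]
Multiplying by $f^2$, integrating by parts and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{radial}
(1-2\alpha)\big\|f/|\xi|\big\|\leq\|\partial_{\rm rad}f\|.
\end{equation}
Next let $\mathcal D=|\xi|^{-2}(s^2\partial_\theta-r^2\partial_{\theta'})$. Then
\[
\kappa(u)\cdot\kappa(v)=\frac{a(r)a(s)}{rs}\,\mathcal D\sin(\theta-\theta'),\qquad\frac{|\mathcal Df|}{rs}\leq\frac{|\nabla_{\rm ang}f|}{|\xi|}.
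\]
We integrate by parts in the angles, on which the weight does not depend. The left-hand side of \eqref{hardy1} is then at most
\[
2\alpha^2\big\|f/|\xi|\big\|\,\|\nabla_{\rm ang}f\|\leq\frac{2\alpha^2}{1-2\alpha}\|\partial_{\rm rad}f\|\,\|\nabla_{\rm ang}f\|\leq\frac{\alpha^2}{1-2\alpha}\|\nabla f\|^2,
\]
where we used \eqref{radial}. Inequality \eqref{hardy2} follows from $\operatorname{div}(e(u)u/|u|)=(1-2a(r))e(u)/|u|$.
\end{proof}

Let $O_\eta\subset\RR^{2N}$ be the open set of configurations of norm less than $1/\eta$ in which any three particles have diameter greater than $2\eta$, and any two of the first $K$ particles are more than $2\eta$ apart. The next proposition makes no assumption on $D$.

\begin{proposition}\label{prop:lik}
Let $\alpha\leq1/3$ and $1\leq K<N$. For every $\eta>0$ there is $C$ such that, for all Borel sets $A\subset C([0,T];\RR^{2K})$,
\begin{equation}\label{L2}
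\PP\big((X_1,\dots,X_K)\in A,\ X(t)\in O_\eta\text{ for all }t\leq T\big)\leq C\,\WW_K(A)^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: two copies of the hidden particles.} Write a configuration as $(x,y)$, with $x$ tracked and $y$ hidden. Let $\cZ(x,y)$ be the Girsanov density of $X^\eps$ with respect to $\WW_N$, and set
\[
\Lambda_\eps(x)=\int\cZ(x,y)\,\one_{\{(x,y)\text{ stays in }O_\eta\}}\,\WW_{N-K}(dy).
\]
The left-hand side of \eqref{L2} for $X^\eps$ is $\int_A\Lambda_\eps\,d\WW_K$. To compute $\int\Lambda_\eps^2\,d\WW_K$ we introduce a second copy $y'$ and define
\[
W=w_\eps(x,y)\,w_\eps(x,y'),\qquad V=\sum_{i\leq K}b_i^\eps(x,y)\cdot b_i^\eps(x,y'),
\]
and $\widetilde O=\{(x,y,y'):(x,y)\in O_\eta,\ (x,y')\in O_\eta\}$. Completing the square in the exponent gives
\[
\cZ(x,y)\,\cZ(x,y')=\widetilde\cZ\,\exp\Big(\int_0^TV\,dt\Big),
\]
where $\widetilde\cZ$ is the Girsanov density of the $2N-K$ particles with drift $\frac12\nabla\log W$. By the Feynman--Kac formula,
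\begin{equation}\label{FK}
\int\Lambda_\eps^2\,d\WW_K=\int_{\widetilde O}\rho_0^{\otimes(2N-K)}\,e^{-T\mathcal H}1.
\end{equation}
Here $\mathcal H$ is the self-adjoint operator on $L^2(\widetilde O,W)$ given by the closure of the form $\int(\frac12|\nabla f|^2-Vf^2)W$ on $C_c^\infty(\widetilde O)$.

\emph{Step 2: $\mathcal H\geq-C$.} Put $\chi_{ij}=\chi(|y_j-x_i|/\eta)$ and $\kappa_{ij}=\kappa(y_j-x_i)$, and define $\chi'_{ik},\kappa'_{ik}$ in the same way with $y'_k$. On $\widetilde O$ we have $b^\eps_i(x,y)=\sum_j\chi_{ij}^2\kappa_{ij}+O(1)$, and hence
\begin{equation}\label{Vsplit}
V\leq\sum_{i,j,k}(\chi_{ij}\chi'_{ik})^2\kappa_{ij}\cdot\kappa'_{ik}+C\sum_{i,j}\frac{\chi_{ij}^2}{|y_j-x_i|}+C\sum_{i,k}\frac{(\chi'_{ik})^2}{|y'_k-x_i|}+C.
\end{equation}
If $(x,y)\in O_\eta$ and $|y_j-x_i|\leq\eta$, then every other particle of $(x,y)$ is more than $\eta$ away from both $x_i$ and $y_j$. This has two consequences. First,
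\begin{equation}\label{overlap}
\sum_{i,k}(\chi_{ij}\chi'_{ik})^2\leq1\ \text{ for each }j,\qquad\sum_{i,j}(\chi_{ij}\chi'_{ik})^2\leq1\ \text{ for each }k.
\end{equation}
Second, if we write $W=e(y_j-x_i)\,e(y'_k-x_i)\,W_{ijk}$, then the gradient of $\log W_{ijk}$ in $(y_j,y'_k)$ is bounded by $C$ on the support of $\chi_{ij}\chi'_{ik}$ in $\widetilde O$.

Let $f\in C_c^\infty(\widetilde O)$. Apply \eqref{hardy1} to $\chi_{ij}\chi'_{ik}fW_{ijk}^{1/2}$ as a function of $u=y_j-x_i$ and $v=y'_k-x_i$, with $x$ and the other hidden particles frozen, and then integrate over the frozen variables. Since $\alpha^2/(1-2\alpha)\leq1/3$, we obtain
\[
\int(\chi_{ij}\chi'_{ik})^2\kappa_{ij}\cdot\kappa'_{ik}\,f^2W\leq\frac25\int(\chi_{ij}\chi'_{ik})^2\big(|\nabla_{y_j}f|^2+|\nabla_{y'_k}f|^2\big)W+C\int f^2W.
\]
By \eqref{overlap}, the first sum in \eqref{Vsplit} contributes at most $\frac25\int|\nabla f|^2W+C\int f^2W$ to $\int Vf^2W$. In the same way, \eqref{hardy2} bounds the contribution of the remaining terms by
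\[
C\int(|f||\nabla f|+f^2)W\leq\frac1{10}\int|\nabla f|^2W+C\int f^2W.
\]
Since $\frac25+\frac1{10}=\frac12$, we conclude that $\mathcal H\geq-C$.

\emph{Step 3: conclusion.} On $\widetilde O$ we have $W\geq1/C$. Moreover $\int_{\widetilde O}W\leq C\int_{O_\eta}w^2<\infty$, because pairs at distance at most $\eta$ are disjoint in $O_\eta$ and $4\alpha<2$. So \eqref{FK} yields
\[
\int\Lambda_\eps^2\,d\WW_K\leq C\int_{\widetilde O}(e^{-T\mathcal H}1)\,W\leq Ce^{CT}\int_{\widetilde O}W\leq C.
\]
By the Cauchy--Schwarz inequality, \eqref{L2} holds for $X^\eps$, uniformly in $\eps$. If $A$ is open, the event in \eqref{L2} is open in path space, so the bound passes to $X$. Outer regularity of $\WW_K$ extends it to Borel sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:nok} and \eqref{alphak}, $\alpha\leq1/3$ and no three particles meet. So, almost surely on the event that no two tracked particles meet, $X$ stays in some $O_\eta$ during $[0,T]$. Proposition \ref{prop:lik} shows that the restricted law is absolutely continuous with respect to $\WW_K$. The converse follows from Lemma \ref{lem:basic}(i), since $\WW_K$-almost surely no two particles meet.
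\end{proof}

\subsection{Slow times at a total collision}
Extend $\omega\in C([0,T];\RR^2)$ by constants outside $[0,T]$. For a compact interval $J\subset(0,T)$ put
\[
Q_n(\omega,t)=\int_{e^{-n}<|s|<1}\frac{|\omega(t+s)-\omega(t)|^2}{s^2}\,ds,\qquad q(\omega,J)=\liminf_{n\to\infty}\frac1n\min_{t\in J}Q_n(\omega,t).
\]
The number $q(\omega,J)$ depends only on the increments of $\omega$ in an arbitrarily small neighborhood of $J$. Define
\[
\cS=\{\omega:q(\omega,J)<1\text{ for some }J\}.
\]
This is a Borel set, since a countable increasing family of intervals suffices. For Brownian motion at a fixed time, $Q_n/n\to4$. The next lemma says that even its exceptional times do not go below $1$.

\begin{lem}\label{lem:slow}
$\WW_1(\cS)=0$.
\end{lem}
\begin{proof}
Fix $J$, and $n_0\geq0$ with $e^{-n_0}<\operatorname{dist}(J,\{0,T\})$. If $\beta$ is a linear Brownian motion, then $Y(r)=e^{r/2}\beta(e^{-r})$ is the stationary diffusion with generator $\mathcal G=\frac12(\partial_y^2-y\partial_y)$. For $t\in J$, the two coordinates and the two signs of $s$ show that $Q_n(\omega,t)$ is at least a sum of four independent copies of $\int_{n_0}^nY^2dr$. The positive function $e^{-3y^2/4}$ is an eigenfunction of $\mathcal G-\frac{15}8y^2$ with eigenvalue $-\frac34$, so this eigenvalue is the top of the spectrum. Therefore
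\[
\EE\exp\Big(-\frac{15}8\int_{n_0}^nY^2dr\Big)\leq e^{-3(n-n_0)/4}.
\]
By Markov's inequality,
\[
\WW_1\big(Q_n(\omega,t)\leq1.05\,n\big)\leq Ce^{(\frac{15}8\cdot1.05-3)n}\leq Ce^{-1.03\,n}.
\]
By the Borel--Cantelli lemma, almost surely for large $n$ we have $Q_n>1.05\,n$ at all points of a grid in $J$ of mesh $e^{-1.01\,n}$. If $|t-t'|\leq e^{-1.01\,n}$, Minkowski's inequality and L\'evy's modulus of continuity give
\[
\big|Q_n(\omega,t)^{1/2}-Q_n(\omega,t')^{1/2}\big|\leq C(\omega)\sqrt n\,e^{-0.505\,n}e^{n/2}\to0.
\]
Hence $q(\omega,J)\geq1.05$ almost surely.
\end{proof}

We use the following classical facts on a Bessel process $R$ of dimension $D\in(0,2)$; see \cite{PY} and \cite[Chapters XI and XII]{RY}. It hits $0$ almost surely, and does so before any given positive time with positive probability. Suppose $R(0)=0$ and let $\sigma_l$ be the inverse local time at a fixed level $l>0$. Then $0<\sigma_l<\infty$, and $\sigma_l\to0$ as $l\to0$. The process $R(\sigma_l+\cdot)$ has the law of $R$. The process $(R(\sigma_l-s))_{s\leq\sigma_l}$ has the law of $(R(s))_{s\leq\sigma_l}$, because the excursion measure is invariant under time reversal.

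\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let first $0<D<2$. The diffusion $Z$ hits $0$, so $\{0\}$ is not an exceptional set. The law $\PP_0$ is therefore uniquely determined by $\cE$, and in particular it is invariant under permutations of the particles. Consider the system started from a total collision: $Z$ has law $\PP_0$ and $\sqrt N\bar X$ is an independent Brownian motion. Let $E_i$ be the event that every interval $(0,\eta)$ contains a compact interval $J$ with $q(X_i,J)<1$. By the strong Markov property at the first zero of $R$, it suffices to prove that each $E_i$ has probability one.

The process $r\mapsto e^rR(e^{-r})^2$ is stationary with mean $D$. By Birkhoff's theorem and Blumenthal's zero-one law,
\[
\frac1n\int_{e^{-n}}^1\frac{R(s)^2}{s^2}\,ds\to D\qquad\text{almost surely}.
\]
By the facts recalled above, the same limit holds on both sides of $\sigma=\sigma_l$. Since $\bar X$ is independent of $\sigma$, the corresponding limit for $N|\bar X(\sigma\pm s)-\bar X(\sigma)|^2$ is $2$. As $Z(\sigma)=0$, we have
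\[
\sum_i|X_i(\sigma+s)-X_i(\sigma)|^2=R(\sigma+s)^2+N|\bar X(\sigma+s)-\bar X(\sigma)|^2.
\]
Consequently, almost surely on $\{\sigma<T\}$,
\[
\frac1n\sum_{i=1}^NQ_n(X_i,\sigma)\to2(D+2)<8\leq N.
\]
So some $i$ satisfies $\liminf_nQ_n(X_i,\sigma)/n<1$. Taking $l=1/m$ with $m\to\infty$, we see that $\bigcup_iE_i$ has probability one. Each $E_i$ belongs to the germ $\sigma$-field of $(Z,\bar X)$ at time $0$, so its probability is $0$ or $1$. By symmetry these probabilities are equal, and thus they are all $1$. With Lemma \ref{lem:slow}, this settles the case $0<D<2$.

Now let $D\leq0$ and take $K=1$. Under $\WW_1$ we have $\widehat\nu\to\nu$ in probability, and this would remain true under any absolutely continuous law. It fails for $X_1$ by Theorem \ref{thm:est}(iii), whose proof below does not use the present section.
\end{proof}

\section{Parameter estimation and the proof of Theorem \ref{thm:est}}\label{sec:est}
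Write $h=\Delta t$, and $\Delta_n$ for the increment over $[t_n,t_{n+1}]$. In our units,
\[
\frac{\widehat\nu}\nu=\frac1{2KT}\sum_{i\leq K}\sum_{n<M}|\Delta_nX_i|^2.
\]

\subsection{The bias of one increment}
Let $D>0$. For a Lipschitz $C^1$ function $f$ on $H$ put
\[
\Gamma f(z)=\EE_z|f(Z(1))-f(z)|^2-|\nabla f(z)|^2.
\]
Let also $S=\sum_{i\leq K}|X_i(1)-X_i(0)|^2$.

\begin{lem}\label{lem:step}
Suppose that $f\in C^3(H)$ and $|\nabla^kf(z)|\leq A(1+|z|)^{1-k}$ for $k=1,2,3$. Then, for almost every $z$,
\[
|\Gamma f(z)|\leq CA^2\min(1,d(z)^{-2}),\qquad\EE_zS^4\leq C,\qquad|\operatorname{Var}_zS-4K|\leq C\min(1,d(z)^{-1}).
\]
\end{lem}
\begin{proof}
We estimate $\Gamma f$ and the moments of $S$ for \eqref{sde}, uniformly in $\eps$. After integration against an arbitrary initial density, these estimates pass to the limit by Proposition \ref{prop:limit} and Lemma \ref{lem:incr}. We may take $A=1$. If $\delta:=d(z)\leq4$, Lemma \ref{lem:incr} suffices, so let $\delta>4$. Below, $O(\cdot)$ refers to every $L^p$ norm with $p<\infty$.

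Within distance $\delta/4$ of $z$ we have $b^\eps=b$, $|b|\leq C/\delta$ and $|\nabla b|\leq C/\delta^2$. By Lemma \ref{lem:incr}, the probability of leaving this ball before time $1$ is at most $C_p\delta^{-p}$ for every $p$. Hence
\[
X^\eps(1)-z=B(1)+b(z)+O(\delta^{-2}).
\]
In particular, $S$ differs by $O(1/\delta)$ from a $\chi^2$ variable with $2K$ degrees of freedom, whose variance is $4K$.

The second order Taylor remainder of $f$ at $z$, for an increment $\xi$, is at most $C|\xi|^3/|z|^2$. This is seen by treating $|\xi|\leq|z|/2$ and $|\xi|>|z|/2$ separately. Let $\beta$ be the projection of $B(1)$ on $H$. Since $|z|\geq\delta/2$,
\[
f(Z^\eps(1))-f(z)=\nabla f(z)\cdot\beta+\Big[\nabla f(z)\cdot b(z)+\tfrac12\nabla^2f(z)(\beta,\beta)\Big]+O(\delta^{-2}).
\]
The bracket is $O(1/\delta)$ and even in $\beta$, so it is orthogonal to the first term. Taking the mean square gives $|\nabla f(z)|^2+O(\delta^{-2})$.
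\end{proof}

\begin{lem}\label{lem:sign}
Let $N\geq4$ and $0<D\leq1$, and let $f(z)$ be the first coordinate of $z_1$. Then $\Gamma f\in L^1(\mu)$ and $\int\Gamma f\,d\mu<0$.
\end{lem}
\begin{proof}
The functions $f$ and $f_m(z)=f(z)\chi(|z|/m)$, $m\geq1$, satisfy the hypothesis of Lemma \ref{lem:step} with a common $A$, and $\Gamma f_m\to\Gamma f$ almost everywhere. By Lemma \ref{lem:int}(iii), the convergence holds in $L^1(\mu)$. Let $\pi_m$ be the spectral measure of $f_m$ for the operator $-L$. By the symmetry of $P_1$ and the inequality $e^{-\lambda}\geq(2-\lambda)/(2+\lambda)$,
\[
-\int\Gamma f_m\,d\mu=2\int_0^\infty(\lambda-1+e^{-\lambda})\,\pi_m(d\lambda)\geq2\int_0^\infty\frac{\lambda^2}{2+\lambda}\,\pi_m(d\lambda)\geq\frac{2\,\cE(f_m,\phi)^2}{2\int\phi^2d\mu+\cE(\phi,\phi)}
\]
for every nonzero $\phi\in C_c^\infty(\{d>0\})$. The last step is the Cauchy--Schwarz inequality. For large $m$ we have $\cE(f_m,\phi)=-\int\phi\,b\cdot\nabla f\,d\mu$. This does not depend on $m$, and it is nonzero for a suitable $\phi$, because $b\cdot\nabla f$ is the first coordinate of $b_1$.
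\end{proof}

\subsection{Convergence to the local time}
To prove a convergence in probability, we may condition on $|Z(0)|\leq r$ for a fixed large $r$. The law of $Z(0)$ is then at most $C\mu$, since $\rho_0$ is bounded. By the symmetry of $P_t$, the same holds for every $Z(t)$. Hence
\begin{equation}\label{density}
\EE\big|g(Z(t)/\sqrt h)\big|\leq Ch^{D/2}\|g\|_{L^1(\mu)}.
\end{equation}
Let $\mathsf B$ be the closed unit ball of $H$.

\begin{lem}\label{lem:loc}
Let $0<D<2$ and $g\in L^1(\mu)$. Then, in probability,
\[
\Sigma_h(g):=h^{1-D/2}\sum_{n<M}g\big(Z(t_n)/\sqrt h\big)\longrightarrow\frac{\int g\,d\mu}{\mu(\mathsf B)}\,\ell_T.
\]
\end{lem}
\begin{proof}
By scaling, $Y_n=Z(t_n)/\sqrt h$ is a Markov chain with kernel $P_1$. By \eqref{density}, $\EE|\Sigma_h(g)|\leq C\|g\|_{L^1(\mu)}$. So the functions for which the lemma holds form a closed subspace of $L^1(\mu)$.

First let $g_0=\int_0^1P_s\one_{\mathsf B}\,ds$, whose integral is $\mu(\mathsf B)$. Then $g_0(Y_n)$ is the conditional expectation at time $t_n$ of $\vartheta_n=h^{-1}\int_{t_n}^{t_{n+1}}\one_{\{R\leq\sqrt h\}}dt$. We have $\EE\vartheta_n^2\leq\EE\vartheta_n\leq Ch^{D/2}$. By orthogonality of martingale differences,
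\[
\EE\Big|\Sigma_h(g_0)-h^{-D/2}\int_0^T\one_{\{R\leq\sqrt h\}}dt\Big|^2\leq Ch^{2-D}Mh^{D/2}=CTh^{1-D/2}\to0.
\]
So the lemma holds for $g_0$.

Next let $g=\phi-P_1\phi$ with $\phi\in L^1\cap L^\infty(\mu)$. Then $\int g\,d\mu=0$ and
\[
\sum_{n<M}g(Y_n)=\phi(Y_0)-\phi(Y_M)+\sum_{n<M}\big(\phi(Y_{n+1})-P_1\phi(Y_n)\big).
\]
The same variance bound gives $\Sigma_h(g)\to0$.

It remains to show that these functions are dense among the functions of integral zero. By the Hahn--Banach theorem, we must show that a bounded $u$ with $P_1u=u$ is constant. Let $\mathsf m(dz,dz')=\mu(dz)P_1(z,dz')$, a symmetric measure, and let $\varphi(z)=\chi(|z|/r)$. Denoting values at $z'$ by a prime, we have
\[
(u\varphi-u'\varphi')^2=(u-u')(u\varphi^2-u'\varphi'^2)+uu'(\varphi-\varphi')^2.
\]
The first term on the right integrates to $2\int(u-P_1u)u\varphi^2d\mu=0$. Therefore
\[
\int(u\varphi-u'\varphi')^2d\mathsf m\leq2\|u\|_\infty^2\,\cE(\varphi,\varphi)=Cr^{D-2}.
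\]
Letting $r\to\infty$, Fatou's lemma gives $u=u'$ $\mathsf m$-almost everywhere. By Lemma \ref{lem:basic}(i), applied with $T=1$ and a positive initial density, Lebesgue measure on $H\times H$ is absolutely continuous with respect to $\mathsf m$. So $u$ is constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
\begin{proof}[Proof of (i) and (ii)]
Let $G$ be the sum of $\Gamma f$ over the $2K$ coordinates $f$ of $z_1,\dots,z_K$. Each of them has $|\nabla f|^2=1-1/N$ on $H$, and each coordinate of $\bar X(1)-\bar X(0)$ has variance $1/N$. So $\EE_zS=2K+G(z)$. By scaling, the variables
\[
\zeta_n=h^{-1}\sum_{i\leq K}|\Delta_nX_i|^2-2K-G\big(Z(t_n)/\sqrt h\big)
\]
are martingale differences. With $\xi_M=(4KM)^{-1/2}\sum_{n<M}\zeta_n$, we have
\begin{equation}\label{decomp}
\frac{\widehat\nu}\nu-1=\frac{\xi_M}{\sqrt{KM}}+\frac1{2KM}\sum_{n<M}G\big(Z(t_n)/\sqrt h\big).
\end{equation}
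By Lemma \ref{lem:step}, the $\zeta_n$ have bounded fourth moments, and their conditional variances differ from $4K$ by at most $C\min(1,\sqrt h/d(Z(t_n)))$. For each $\delta>0$, the upper limit of the average of these errors is at most $\frac CT\int_0^T\min(1,\delta/d(Z(t)))\,dt$. This tends to $0$ with $\delta$, because the collision times have Lebesgue measure zero. The martingale central limit theorem \cite[Corollary 3.1]{HH} shows that $\xi_M$ converges in law to $\mathcal N(0,1)$.

If $D>1$, take $p\in(1,2)$ from Lemma \ref{lem:int}(ii). Then $|G|\leq Cd^{-p}$. On the event $\{\sup_{t\leq T}|Z(t)|\leq r\}$, the last term of \eqref{decomp} has $L^1$ norm at most
\[
Ch^{p/2}\int_{|z|\leq r}d^{-p}\,d\mu=o(h^{1/2}).
\]
Since $r$ is arbitrary, (i) follows.

If $D\leq1$, the last term of \eqref{decomp} equals $h^{D/2}\Sigma_h(G)/(2KT)$. By symmetry $\int G\,d\mu=2K\int\Gamma f\,d\mu$, with $f$ as in Lemma \ref{lem:sign}. Lemma \ref{lem:loc} now gives \eqref{expansion}, with
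\[
c=-\frac1{\mu(\mathsf B)}\int\Gamma f\,d\mu>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Fix $i$. For $I\ni i$, let $E_I$ be the set of $t\in[0,T]$ at which the particles located at $X_i(t)$ are exactly those of $I$. These sets partition $[0,T]$. Fix $\gamma\in(0,\frac12)$. Call the step $[t_n,t_{n+1}]$ \emph{$I$-good} if $E_I$ fills more than the fraction $1-\gamma$ of it, and if throughout the step the particles of $I$ are more than $h^{1/4}$ away from the others. A step is good for at most one $I$. By Lebesgue's density theorem and continuity, the indicator of the union of the $I$-good steps converges to $\one_{E_I}$ almost everywhere, and hence in $L^2(\PP\otimes dt)$.

On an $I$-good step we have $|\Delta_n\bar X_I-\Delta_n\bar B_I|\leq Ch^{3/4}$. Indeed, the forces inside $I$ cancel for $X^\eps$, and the bound passes to the limit because the separation is an open condition. Moreover, $X_i-\bar X_I$ vanishes at some time within $\gamma h$ of each end of the step. By Lemma \ref{lem:incr},
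\[
\EE\big[|\Delta_nX_i-\Delta_n\bar B_I|^2\,\one_{\{\text{step }n\text{ is }I\text{-good}\}}\big]\leq C(\gamma h+h^{3/2}).
\]
Let $G_I^h(t)=h^{-1}|\Delta_n\bar B_I|^2$ for $t\in[t_n,t_{n+1})$. This function, and the analogous one for $X_i$, are bounded in $L^2(\PP\otimes dt)$. Therefore
\[
\limsup_{h\to0}\EE\Big|\sum_n|\Delta_nX_i|^2-\sum_{I\ni i}\int_{E_I}G_I^h\,dt\Big|\leq C\sqrt\gamma,
\]
and $\gamma$ is arbitrary. For a fixed interval $J$, the law of large numbers gives $\int_JG_I^h\,dt\to2|J|/|I|$ in $L^2(\PP)$. We can approximate $\one_{E_I}$ in $L^2(\PP\otimes dt)$ by finite sums of indicators of intervals with bounded random coefficients. Hence $\int_{E_I}G^h_I\,dt\to2|E_I|/|I|$ in $L^1(\PP)$, and
\[
\sum_n|\Delta_nX_i|^2\to2\int_0^T\frac{dt}{n_i(t)}.
\]

Finally let $D\leq0$, and suppose that the limit of $\widehat\nu$ equals $\nu$ almost surely. By exchangeability, the hypothesis of Lemma \ref{lem:basic}(ii) holds. So $R^2$ is a nonnegative solution of the squared Bessel equation of dimension $D\leq0$. It reaches $0$ before $T/2$ with positive probability, and it then stays there, being a nonnegative local supermartingale. This contradicts that same hypothesis.
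\end{proof}

\section{Extension to the Lebesgue decomposition}\label{sec:ext}
When $D$ is small, fewer than $N$ particles may also meet in a multiple collision. The following theorem shows that a trajectory reveals exactly the multiple collisions in which it takes part, in the sense that they account for the whole singular part of its law.

\begin{thm}\label{thm:ext}
Let $N\geq9$ and $D>0$. Let $\mathcal C$ be the event that $n_1(t)\geq3$ for some $t\leq T$. Then $\mathcal C=\{X_1\in\cS\}$ almost surely, and the measure $\PP(X_1\in\cdot\,,\ \mathcal C^c)$ is equivalent to $\WW_1$. In particular, the singular part of the law of $X_1$ has mass $\PP(\mathcal C)$.
\end{thm}
\begin{proof}
Here $\alpha<2/9$. Take $K=1$, and in the definition of $O_\eta$ keep only the triples that contain particle $1$. Steps 1 and 2 of the proof of Proposition \ref{prop:lik} are unchanged. In Step 3 we now use
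\[
\int_{\widetilde O}W\leq\int_{|x|<1/\eta}\Big(\int_{|y|<1/\eta}w(x,y)\,dy\Big)^2dx<\infty,
\]
which holds because $w$ is translation invariant and $\mu$ is locally finite. So \eqref{L2} remains valid. On $\mathcal C^c$ the process stays in one of these larger sets $O_\eta$. With Lemma \ref{lem:basic}(i), this proves the equivalence. By Lemma \ref{lem:slow}, it follows that $X_1\notin\cS$ almost surely on $\mathcal C^c$.

It remains to show that $X_1\in\cS$ almost surely on $\mathcal C$. Since $\alpha<5/21$, \eqref{alphak} holds for $3\leq k\leq7$. By Lemma \ref{lem:nok}, on $\mathcal C$ there is a collision of exactly the particles of some $I\ni1$, with $k=|I|\geq8$ and $0<D_k<2$. Almost surely, no collision occurs at a rational time or at time $T$.

Fix such an $I$ and rationals $0<s<t<T$ and $\eta>0$. Let $E$ be the open set of paths with $|x(0)|,|x(s)|<1/\eta$ and $d(x(s))>\eta$, along which the particles of $I$ stay more than $\eta$ away from the others during $[s,t]$. The measure $w_\eps\,dx$ is invariant. So on $\{|X^\eps(0)|<1/\eta\}$ the density of $X^\eps(s)$ is at most $Cw_\eps$, which is bounded on $\{d>\eta\}$. Now remove the forces between $I$ and its complement from time $s$ until the separation fails or time $t$ is reached. These forces are bounded during that period, so the corresponding Girsanov density is bounded in $L^2$. Hence, for every bounded continuous $\Phi\geq0$,
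\[
\EE\big[\Phi\big((X^\eps_i(s+\cdot))_{i\in I}\big)\one_E(X^\eps)\big]\leq C\big(\EE\,\Phi(Y^\eps)^2\big)^{1/2}.
\]
Here $Y^\eps$ is the system \eqref{sde} of $k$ particles on $[0,t-s]$, with the same $\alpha$ and with i.i.d.\ initial positions uniform in the disc of radius $1/\eta$.

Since $E$ is open, the inequality passes to the limit $\eps\to0$. So the law of $(X_i(s+\cdot))_{i\in I}$ on $\{X\in E\}$ is absolutely continuous with respect to the law of a limit point $Y$. Apply Theorem \ref{thm:main}(ii) to $Y$ with horizon $t-s$. We conclude that, almost surely on $\{X\in E\}$, a meeting of the particles of $I$ during $(s,t)$ implies $q(X_1,J)<1$ for some $J\subset(s,t)$. Up to a null set, countably many choices of $I,s,t,\eta$ cover $\mathcal C$, which completes the proof.
\end{proof}

\end{document}
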